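# Parametric mixed quasi-variational inequalities of friction type under a sharp angle condition, and Coulomb contact with measurable elastic moduli

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of parametric mixed quasi-variational inequalities is studied in which the nonsmooth form is linear in the reaction and sublinear in the test variable. For a strongly monotone Lipschitz operator on a separable Hilbert space, the solution set is proved to be nonempty, compact and upper semicontinuous in the parameter whenever the angle of the operator and an essential friction angle add up to less than $\pi/2$. The constant $\pi/2$ cannot be enlarged. Under a stronger smallness condition and for Lipschitz data, the set of equilibria is Lipschitz continuous and quasistatic evolutions exist.

The results apply to the Signorini problem with local Coulomb friction, for a Lipschitz friction coefficient on a $C^{1,1}$ contact surface separated from the clamped boundary. The elastic moduli may be anisotropic and merely measurable. If they lie within a factor $\kappa$ of a continuous isotropic tensor, the static problem is solvable for friction coefficients below $2\sqrt\kappa/(\kappa-1)$ in the plane, and below another explicit bound in space. Under the same bounds, Coulomb's law is preserved by homogenization of the moduli.

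*MSC:* 49J40; 47J20; 49J53; 74M10; 74Q05

*Keywords:* Mixed quasi-variational inequality; Coulomb friction; Operator angle; Measurable coefficients; Sensitivity analysis

## 1. Introduction

Contact with dry friction is one of the problems from which the theory of quasi-variational inequalities arose [9]. The friction threshold is proportional to the unknown contact pressure. This pressure and the slip belong to mutually dual spaces, so the energy estimate alone does not allow a passage to the limit in their product.

Nečas, Jarušek and Haslinger [17] and Jarušek [13] proved existence for small friction by a translation method, which gives the pressure additional smoothness; see also [10]. Andersson [2] and Rocca and Cocu [18] treated the quasistatic problem. Ballard and Iurlano [4] studied the plane problem through fine properties of the Neumann-to-Dirichlet operator. They obtained existence for all friction coefficients in isotropic bodies, and under a bound in anisotropic ones. They also considered oscillating friction coefficients on a half-plane [3] and quasistatic evolutions with jumps [5]. These existence theories use regularity of the elastic moduli near the contact surface. To our knowledge, they leave open the case of bounded measurable moduli, which is the natural setting for composites and polycrystals.

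Sensitivity analysis of variational inequalities by fixed point methods goes back to Dafermos [6]. Ding [8] showed that the solution set of a general quasi-variational inclusion is nonempty, closed and Lipschitz continuous in the parameter. His proof requires a resolvent that is Lipschitz in the state. Wachsmuth [19] found sharp smallness conditions for constraints that move by translation. The framework of [8] also admits a bounded form $\psi$ that is linear in one argument and subadditive in the other. These are the formal properties of a friction functional. When they are imposed on the whole space, however, they force $\psi$ to be bilinear, and friction is excluded.

In this paper we require subadditivity only when the linear argument belongs to a cone, and we replace the contraction argument by a compactness property of frictional equilibria. Under an angle condition this gives existence and upper semicontinuity of solutions (Theorem 3.3), and the constant in that condition is sharp (Theorem 3.6). Under a stronger smallness condition it gives Lipschitz sensitivity of the equilibria and quasistatic evolutions (Theorems 3.4 and 3.5). In Section 4 we deduce existence and homogenization theorems for Coulomb friction with measurable anisotropic moduli, in two and three dimensions, below explicit bounds on the friction coefficient. No regularity theory for the solutions is used.

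## 2. Preliminaries

Throughout, $H$ is a separable real Hilbert space. We write $\rightharpoonup$ for weak convergence, $\angle(a,b)$ for the angle between nonzero vectors, and $\tilde H$ for the Hausdorff metric.

**Definition 2.1.** Let $r,L>0$ and $0\le\varphi<\pi/2$. A mapping $T:H\to H$ is called

(i) $r$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge r\|x-y\|^2$ for all $x,y$;

(ii) $L$-Lipschitz if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$;

(iii) of angle at most $\varphi$ if $\langle Tx-Ty,x-y\rangle\ge\cos\varphi\,\|Tx-Ty\|\|x-y\|$ for all $x,y$.

**Remark 2.1.** A mapping satisfying (i) and (ii) is bijective, has a Lipschitz inverse, and satisfies (iii) with $\cos\varphi=r/L$. Suppose that $T$ is affine and its linear part is symmetric with spectrum in $[r,\kappa r]$. Then the Kantorovich inequality gives (iii) with
$$\cos\varphi=\frac{2\sqrt\kappa}{\kappa+1},\qquad \tan\varphi=\frac{\kappa-1}{2\sqrt\kappa}.$$
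For operator angles, see Gustafson [11].

**Definition 2.2.** Let $K\subset H$ be a closed convex cone, and let $\Pi$ be a bounded linear projection with $\ker\Pi\subset K$. We call $\psi(e,y)=\langle e,j(y)\rangle$ a *friction form with bound $\nu$* if $j:H\to K\cap\Pi(H)$ is sequentially weak-to-weak continuous and, for all $y,z\in H$ and $t\ge0$,

(i) $j(ty)=tj(y)$ and $j(y+\Pi z)=j(y)$;

(ii) $\|j(y)\|\le\nu\|y\|$;

(iii) $j(y)+j(z)-j(y+z)\in K$.

**Remark 2.2.** The representation of $\psi$ by $j$ is that of [8, Lemma 2.2]. There $\psi(e,\cdot)$ is subadditive for every $e$, and replacing $e$ by $-e$ shows that it is additive. Condition (iii) asks for subadditivity only on a cone of vectors $e$.

Fix a friction form and a metric space $(\Lambda,\rho)$. Let $T:H\times\Lambda\to H$ be continuous in its second argument. Assume that every $T(\cdot,\lambda)$ satisfies Definition 2.1 with the same $r,L,\varphi$. We consider the problem
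$$\text{find }x\in K\text{ such that, with }e=T(x,\lambda),\quad \langle e,y-x\rangle+\psi(e,y)-\psi(e,x)\ge0\quad\forall y\in K.\tag{2.1}$$
Its solution set is denoted by $S(\lambda)$. We also consider the set $E(\lambda)$ of *equilibria*, which are the solutions of
$$\text{find }x\in K\text{ such that, with }e=T(x,\lambda),\quad \langle e,y-x\rangle+\psi(e,y-x)\ge0\quad\forall y\in K.\tag{2.2}$$

### 2.1. Special cases

(I) If $j=0$, both problems are the classical variational inequality on $K$.

(II) *Countably many contact points.* Let $I$ be countably infinite and $X=\mathbb R\times\ell^2(I)$. Regard $(a,b)\in X$ as the function on $I\cup\{\infty\}$ with value $a+b_k$ at $k$ and value $a$ at $\infty$. For $y=(y^N,y^T)\in H=X\times X$ and $f>0$, put
$$\Pi y=(y^N,0),\qquad K=\{y:y^N\ge0\},\qquad j(y)=(f|y^T|,0).$$
The pointwise absolute value does not increase the norm of $X$ and is continuous coordinatewise. Hence $j$ defines a friction form with $\nu=f$.

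(III) *The Signorini problem with Coulomb friction.* Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with outer normal $\mathbf n$. Let $\Gamma_D\subset\partial\Omega$ have positive measure. Let $\Gamma_C\subset\partial\Omega$ be relatively open, with $\overline\Gamma_C\cap\overline\Gamma_D=\emptyset$ and with $\partial\Omega$ of class $C^{1,1}$ near $\overline\Gamma_C$. The friction coefficient $f\ge0$ is Lipschitz on $\overline\Gamma_C$. Put
$$V=\{v\in H^1(\Omega)^d:v=0\text{ on }\Gamma_D\}.$$

An *elasticity tensor* is a bounded, measurable, uniformly positive field of symmetric linear maps on the symmetric matrices. Let $\mathbb C_0,\mathbb C$ be elasticity tensors with
$$\mathbb C_0\le\mathbb C\le\kappa\,\mathbb C_0\quad\text{a.e. in }\Omega.\tag{2.3}$$
Set $a(u,v)=\int_\Omega\mathbb C\nabla^su:\nabla^sv$, where $\nabla^s$ is the symmetric gradient, and define $a_0$ likewise. By Korn's inequality, $a_0$ is an equivalent inner product on $V$.

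Let $H$ be the space of traces of $V$ on $\Gamma_C$, with the quotient norm induced by $a_0$. Put
$$\Pi y=(y\cdot\mathbf n)\mathbf n,\qquad y_\tau=y-\Pi y,\qquad K=\{y:y\cdot\mathbf n\le0\},\qquad j(y)=-f|y_\tau|\mathbf n.$$
Multiplication by Lipschitz functions and the map $v\mapsto|v|$ are bounded in $H^1$. Hence Definition 2.2(ii) holds with $\nu=c_0\|f\|_{W^{1,\infty}}$, where $c_0$ depends only on the geometry and on $\mathbb C_0$. Weak continuity of $j$ follows from the compact embedding $H\subset L^2(\Gamma_C)^d$. The other conditions hold pointwise.

Let $F\in V^*$ be a load and $g\in H^1(\Omega)$ a gap function. For $x\in H$, let $u$ minimize $\frac12a(u,u)-F(u)$ over the fields in $V$ with $u=x+g\mathbf n$ on $\Gamma_C$. Define the contact traction $Tx$ by
$$\langle Tx,v|_{\Gamma_C}\rangle=a(u,v)-F(v)\qquad\forall v\in V.$$
Then $T$ is affine. By (2.3), its linear part is symmetric with spectrum in $[1,\kappa]$. Problem (2.1) is the usual weak form of elastic equilibrium with the following conditions on the traction $t$ on $\Gamma_C$:
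$$u_n\le g,\quad t_n\le0,\quad t_n(u_n-g)=0,\quad |t_\tau|\le-ft_n,\quad t_\tau\cdot u_\tau=ft_n|u_\tau|.\tag{2.4}$$
Problem (2.2) omits the last condition.

Returning to the general setting, define
$$D=\{e\in H:\langle e,y+j(y)\rangle\ge0\ \ \forall y\in K\},\qquad \Delta(e,y)=\langle e,y-\Pi y+j(y)\rangle.$$
The closed convex cone $D$ consists of the admissible reactions. The change of variable $y\mapsto y+j(y)$ is due to de Saxcé; see [7].

**Lemma 2.1.** (i) *If $e\in D$, then $\langle e,\Pi y\rangle\ge0$ for all $y\in K$. Moreover, $\psi(e,\cdot)$ and $\Delta(e,\cdot)$ are nonnegative and sublinear on $H$.*

(ii) *If $\langle e,x+j(x)\rangle\ge0$ for all $e\in D$, then $x\in K$.*

**Proof.** (i) If $y\in K$, then $\Pi y\in K$ and $j(\Pi y)=0$, which gives the first assertion. Thus $e$ is nonnegative on $K\cap\Pi(H)$. This gives $\psi(e,\cdot)\ge0$ and the sublinearity of both functions. Testing with $y-\Pi y\in K$ gives $\Delta(e,y)\ge0$.

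(ii) By Definition 2.2(i), the maps $y\mapsto y\pm j(y)$ are mutually inverse. Hence
$$C=\{y+j(y):y\in K\}=\{z:z-j(z)\in K\}.$$
The cone $C$ is closed by weak continuity of $j$, and convex by Definition 2.2(iii). Its dual cone is $D$. The bipolar theorem gives $x+j(x)\in C$, so $x\in K$. $\square$

**Lemma 2.2.** *Let $e_n\in D$ and $e_n\rightharpoonup e$. Put $p_n=\Pi^*(e_n-e)$ and $q_n=e_n-e-p_n$. Then $\|q_n\|\le\nu\|p_n\|+o(1)$.*

**Proof.** Both $q_n$ and $j(-q_n)$ tend weakly to zero. Since $\Delta(e_n,-q_n)\ge0$ and $j=\Pi j$,
$$\begin{aligned}\|q_n\|^2&=\langle e_n,q_n-\Pi q_n\rangle+o(1)\le\langle e_n,j(-q_n)\rangle+o(1)\\&=\langle p_n,j(-q_n)\rangle+o(1)\le\nu\|p_n\|\|q_n\|+o(1).\qquad\square\end{aligned}$$

In particular, $\liminf\|e_n-e\|>0$ implies $\liminf\|p_n\|>0$.

**Definition 2.3.** The *essential friction angle* $\vartheta$ is the supremum of $\limsup_n\angle(e_n-e,p_n)$ over all sequences as in Lemma 2.2 with $\liminf\|e_n-e\|>0$. If there are no such sequences, $\vartheta=0$.

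Lemma 2.2 gives
$$\vartheta\le\arcsin\nu\ \text{ if }\nu<1,\qquad \vartheta\le\arctan\nu\ \text{ if }\Pi\text{ is orthogonal}.\tag{2.5}$$

## 3. Sensitivity analysis of solution set

We begin by writing both problems in complementarity form.

**Theorem 3.1.** *Let $x\in K$ and $e=T(x,\lambda)$.*

(i) *$x\in E(\lambda)$ if and only if $e\in D$ and $\langle e,\Pi x\rangle=0$.*

(ii) *$x\in S(\lambda)$ if and only if $e\in D$ and $\langle e,x+j(x)\rangle=0$. This is equivalent to $x\in E(\lambda)$ and $\Delta(e,x)=0$.*

**Proof.** (i) Taking $y\in x+K$ in (2.2) gives $e\in D$. Taking $y=x-\Pi x$ gives $\langle e,\Pi x\rangle\le0$, and equality follows from Lemma 2.1. Conversely, under these conditions the left side of (2.2) equals $\langle e,\Pi y\rangle+\Delta(e,y-x)\ge0$.

(ii) Taking $y=0$ and $y=2x$ in (2.1) gives $\langle e,x+j(x)\rangle=0$. Given this equality, (2.1) says exactly that $e\in D$. Finally, $\langle e,x+j(x)\rangle$ is the sum of the nonnegative terms $\langle e,\Pi x\rangle$ and $\Delta(e,x)$. $\square$

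The next theorem takes the place of a regularity estimate. It does not involve the direction of slip.

**Theorem 3.2.** *Assume that*
$$\vartheta+\varphi<\pi/2.\tag{3.1}$$
*Let $\lambda_n\to\lambda$ and $x_n\rightharpoonup x\in K$. Suppose that $e_n=T(x_n,\lambda_n)\in D$ and $\langle e_n,\Pi x_n\rangle\le0$. Then $x_n\to x$ and $e_n\to T(x,\lambda)$ in norm.*

**Proof.** It suffices to show that $h_n=x_n-x\to0$. Otherwise we may assume that $\|h_n\|\to\delta>0$ and, since $(e_n)$ is bounded, that $e_n\rightharpoonup e\in D$.

Put $b_n=e_n-T(x,\lambda_n)$. Since $h_n\rightharpoonup0$ and $T(x,\lambda_n)\to T(x,\lambda)$,
$$\langle e_n-e,h_n\rangle=\langle b_n,h_n\rangle+o(1),\qquad \|b_n\|^2=\|e_n-e\|^2+\|e-T(x,\lambda)\|^2+o(1).$$
Strong monotonicity gives $\liminf\|e_n-e\|\ge r\delta$. The angle condition on $T$ gives
$$\langle e_n-e,h_n\rangle\ge\cos\varphi\,\|e_n-e\|\|h_n\|-o(1).$$
Let $p_n=\Pi^*(e_n-e)$. By Lemma 2.2, $\liminf\|p_n\|>0$. The triangle inequality for angles yields
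$$\limsup\angle(p_n,h_n)\le\vartheta+\varphi<\pi/2.$$
Therefore $\liminf\langle p_n,h_n\rangle>0$. On the other hand, Lemma 2.1 gives
$$\langle p_n,h_n\rangle=\langle e_n,\Pi x_n\rangle-\langle e,\Pi x\rangle+o(1)\le o(1).$$
This is a contradiction. $\square$

**Theorem 3.3.** *Assume (3.1). Then $S(\lambda)$ is nonempty and compact for every $\lambda$. If $\lambda_n\to\lambda$ and $x_n\in S(\lambda_n)$, then a subsequence of $(x_n)$ converges in norm to a point of $S(\lambda)$.*

**Proof.** Fix $\lambda$ and omit it from the notation. If $e=Tx\in D$ and $\langle e,x+j(x)\rangle\le0$, then $\langle e,x\rangle\le0$ by Lemma 2.1. Consequently,
$$\|x\|\le\|T0\|/r,\qquad \|e\|\le(1+L/r)\|T0\|.\tag{3.2}$$

Let $D_n$ be the convex cone generated by the first $n$ terms of a dense sequence in $D$. It is closed and finite-dimensional. The mapping $\Phi(e)=T^{-1}e+j(T^{-1}e)$ is norm-to-weak continuous.

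Choose $R>(1+L/r)\|T0\|$. A variational inequality for a continuous map on a finite-dimensional compact convex set is solvable [12]. Hence there is $e_n\in D_n$ with $\|e_n\|\le R$ and
$$\langle e'-e_n,\Phi(e_n)\rangle\ge0\qquad\text{for all }e'\in D_n\text{ with }\|e'\|\le R.$$
Put $x_n=T^{-1}e_n$. Taking $e'=0$ and using (3.2), we get $\|e_n\|<R$. The inequality therefore extends to all $e'\in D_n$, and so
$$\langle e_n,x_n+j(x_n)\rangle=0,\qquad \langle e',x_n+j(x_n)\rangle\ge0\quad\forall e'\in D_n.\tag{3.3}$$

Pass to a subsequence with $x_n\rightharpoonup x$. Weak continuity of $j$ and density give $\langle e',x+j(x)\rangle\ge0$ for all $e'\in D$. Thus $x\in K$ by Lemma 2.1(ii). Also,
$$\langle e_n,\Pi x_n\rangle=-\Delta(e_n,x_n)\le0.$$
By Theorem 3.2, $e_n\to Tx\in D$ in norm. We can now pass to the limit in the equality in (3.3), and Theorem 3.1 gives $x\in S(\lambda)$.

Finally, let $x_n\in S(\lambda_n)$ with $\lambda_n\to\lambda$. By (3.2), a subsequence converges weakly to a point of $K$. Theorems 3.1 and 3.2 show that it converges in norm and that its limit lies in $S(\lambda)$. Taking $\lambda_n=\lambda$ gives compactness. $\square$

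The incremental estimate below is of the kind used in [2,15]. The compactness needed to exploit it comes from Theorem 3.2.

**Theorem 3.4.** *Assume $\nu<\cos\varphi$, and put $M=(1+\nu)/(r(\cos\varphi-\nu))$. Then $E(\lambda)$ is nonempty, compact and continuous in $\lambda$ for the Hausdorff metric. If in addition*
$$\|T(x,\lambda)-T(x,\lambda')\|\le\ell\rho(\lambda,\lambda')\qquad\forall x,\lambda,\lambda',\tag{3.4}$$
*then $\tilde H(E(\lambda),E(\lambda'))\le M\ell\rho(\lambda,\lambda')$.*

**Proof.** By (2.5), condition (3.1) holds. Hence $E(\lambda)\supset S(\lambda)\ne\emptyset$.

Let $x\in E(\lambda)$, $e=T(x,\lambda)$ and $e_0=T(0,\lambda)$. Taking $y=0$ in (2.2) gives $\langle e,x\rangle\le\nu\|e\|\|x\|$. Therefore
$$\cos\varphi\,\|e-e_0\|\|x\|\le\big(\nu\|e-e_0\|+(1+\nu)\|e_0\|\big)\|x\|,$$
and so $\|x\|\le M\|e_0\|$. By Theorems 3.1 and 3.2, $E$ is compact-valued and upper semicontinuous.

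Given $\lambda'$, apply Theorem 3.3 to $T(\cdot+z,\lambda')$, where $z=x-\Pi x$. Add $z$ to a solution, and call the result $x'$. With $e'=T(x',\lambda')$ and $h=x'-x$, Theorem 3.1 gives
$$x'\in E(\lambda'),\qquad \Delta(e',h)=0.\tag{3.5}$$
Hence $\langle e',h+j(h)\rangle=-\langle e',\Pi x\rangle\le0$, whereas $\langle e,h+j(h)\rangle\ge0$ by (2.2).

Write $e'-e=b+c$, where $b=T(x',\lambda')-T(x,\lambda')$. Subtracting the last two inequalities gives
$$(\cos\varphi-\nu)\|b\|\|h\|\le\langle b,h+j(h)\rangle\le(1+\nu)\|c\|\|h\|.$$
Since $\|b\|\ge r\|h\|$,
$$\|x'-x\|\le M\|T(x,\lambda')-T(x,\lambda)\|.\tag{3.6}$$
The mappings $T(\cdot,\lambda')$ are equi-Lipschitz. Thus, as $\lambda'\to\lambda$, the right side tends to zero uniformly on the compact set $E(\lambda)$. This proves continuity. Under (3.4), the Lipschitz bound follows from (3.6) and symmetry. $\square$

**Theorem 3.5.** *Assume $\nu<\cos\varphi$ and (3.4). Let $\lambda:[0,1]\to\Lambda$ be Lipschitz and $x_0\in E(\lambda(0))$. Then there is a Lipschitz curve $x:[0,1]\to H$ with $x(0)=x_0$ such that*
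$$x(t)\in E(\lambda(t))\ \text{ for all }t,\qquad \Delta\big(T(x(t),\lambda(t)),\dot x(t)\big)=0\ \text{ for a.e. }t.$$

**Proof.** Apply (3.5) and (3.6) successively at the times $i/n$. Let $x_n$ be the piecewise affine interpolant of the resulting points. Let $e_n$ be the piecewise constant interpolant of the reactions, taken at right endpoints.

The curves $x_n$ are equi-Lipschitz. They take values in the closed convex hull of $\bigcup_tE(\lambda(t))$, which is compact by Theorem 3.4. Along a subsequence, $x_n\to x$ uniformly and $\dot x_n\rightharpoonup\dot x$ in $L^2(0,1;H)$. Then $x(t)\in E(\lambda(t))$, and $e_n$ converges uniformly to $e=T(x,\lambda)$.

By (3.5), $\Delta(e_n,\dot x_n)=0$ a.e., so $\int_0^1\Delta(e,\dot x_n)\,dt\to0$. By Lemma 2.1, the functional $y\mapsto\int_0^1\Delta(e,y)\,dt$ is sublinear and bounded on $L^2(0,1;H)$. It is therefore weakly lower semicontinuous. Its integrand is nonnegative, and hence $\Delta(e,\dot x)=0$ a.e. $\square$

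In finite dimensions $\vartheta=0$, so (3.1) is no restriction. In infinite dimensions its constant cannot be enlarged.

**Theorem 3.6.** *In case (II), consider affine mappings $T$ whose linear part is symmetric and positive definite with condition number at most $\kappa$. If $f(\kappa-1)<2\sqrt\kappa$, then (2.1) is solvable for every such $T$. If $f(\kappa-1)>2\sqrt\kappa$, then (2.1) has no solution for some such $T$.*

**Proof.** The first assertion follows from (2.5), Remark 2.1 and Theorem 3.3.

For the second, define $\kappa_0\in(1,\kappa)$ by $f(\kappa_0-1)=2\sqrt{\kappa_0}$. Computing the trace and determinant shows that the matrix
$$\begin{pmatrix}mf&m\\m&m'\end{pmatrix},\qquad m'=m(f+2/f),$$
has eigenvalues $1$ and $\kappa_0$ for a suitable $m>0$. Define $U_0$, $A$ and $P_0$ by
$$U_0=f+m'f,\qquad f(Af-1)=U_0+3+f^2,\qquad P_0=16(N+Af)+f+1,$$
where $N$ is an integer to be chosen. Let $0<\delta\le1/(P_0+1)$, and index $I$ by the pairs $(k,i)$ with $k\ge1$ and $0\le i\le N$.

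For $e=((P,p),(Q,q))\in H$, put
$$s=fP+Q,\qquad Z=\delta\sum_{k\ge1}\sum_{i=1}^N2^{-k}p_{k,i}.$$
We define $x=T^{-1}e$ by its values, where $1\le i\le N$:
$$\begin{aligned}
x^N(\infty)&=W:=P-P_0+fZ,\\
x^T(\infty)&=U:=Q+fP_0+U_0+Z,\\
x^N(k,i)&=W+m(fp_{k,i}+q_{k,i})+\delta4^{-k}p_{k,i}+\delta2^{-k}(s-1),\\
x^T(k,i)&=U+mp_{k,i}+m'q_{k,i}+(A/N)p_{k,0},\\
x^N(k,0)&=W+p_{k,0}+(A/N)\textstyle\sum_{i=1}^Nq_{k,i},\\
x^T(k,0)&=U+q_{k,0}.
\end{aligned}$$
In the coordinates of $X\times X$, the linear part of this map is symmetric. It differs from a block diagonal operator with spectrum in $[1,\kappa_0]$ by an operator of norm at most $A/\sqrt N+C_f\delta\sqrt N$. Choose $N$ large and then $\delta$ small. The linear part is then positive definite with condition number at most $\kappa$, and so is that of $T$.

Suppose that $x$ solves (2.1), and let $e=Tx$. Test $e\in D$ with indicators of points of $I$ and of complements of finite subsets of $I$. This shows that $p$ and $q$ are summable. Put $p_\infty=P-\sum p_{k,i}$ and $q_\infty=Q-\sum q_{k,i}$. The same tests and Theorem 3.1 give, at every point of $I\cup\{\infty\}$,
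$$|q|\le fp,\qquad x^N\ge0,\qquad px^N=0,\qquad qx^T=-fp|x^T|.$$
In particular, $s$ is the sum over $I\cup\{\infty\}$ of the nonnegative numbers $fp+q$.

Put $a_k=2^k(1-s)-4^kW/\delta$. For $i\ge1$ we have
$$x^N(k,i)=m(fp_{k,i}+q_{k,i})+\delta4^{-k}(p_{k,i}-a_k).$$
Complementarity therefore gives
$$p_{k,i}\le a_k^+\quad(i\ge1),\qquad p_{k,0}\le Af\,a_k^+.\tag{3.7}$$
If $W>\delta$, all forces would vanish, giving $W=-P_0$. Thus $0\le W\le\delta$. It follows that $P\le P_0+1$, $0\le Z\le1$ and $P\ge P_0-f$. Since $U=U_0+s-fW+(1+f^2)Z$,
$$m'f\le U\le U_0+s+1+f^2.\tag{3.8}$$

*Case 1: $s\ge1$.* By (3.7), only the point $\infty$ carries a force. Since $U>0$, we have $q_\infty=-fp_\infty$. Thus $s=0$, a contradiction.

*Case 2: $s<1$ and $a_k>1$ for some $k$.* Let $i\ge1$. If $x^T(k,i)>0$, then $q_{k,i}=-fp_{k,i}$, and $x^N(k,i)\ge0$ gives $p_{k,i}\ge a_k$. If $x^T(k,i)\le0$, then $m'q_{k,i}\le-U$. In both cases $q_{k,i}\le-f$. Hence $x^N(k,0)\ge0$ gives $p_{k,0}\ge Af-1$.

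Also $q_{k,0}\ge-U$, since otherwise $q_{k,0}$ and $x^T(k,0)$ would both be negative. By (3.8),
$$s\ge f(Af-1)-U\ge1,$$
a contradiction.

*Case 3: $s<1$ and $a_k\le1$ for all $k$.* Then $W>0$. With $\tau=1-s\in(0,1]$ and $z=\tau\delta/W$, we have $a_k=\tau2^k(1-2^k/z)$. If $z\ge4$, choosing $k$ with $z/4<2^k\le z/2$ gives $\tau z\le8$. This bound is also true if $z<4$.

Therefore $\sum a_k^+\le2\tau z\le16$. By (3.7),
$$p_\infty\ge P_0-f-16(N+Af)=1.$$
This forces $W=0$, a contradiction. $\square$

## 4. Contact problems with measurable elastic moduli

We work in case (III). Assume that, near $\overline\Gamma_C$, the reference tensor $\mathbb C_0$ is isotropic, with continuous shear modulus $\mu$ and continuous Poisson ratio $\sigma\in[0,1/2)$. For $d=2$ we use plane strain. The actual tensor $\mathbb C$ is subject only to (2.3).

Put $\bar f=\max f$ and
$$\beta=0,\quad\gamma=1\quad(d=2);\qquad \beta=\max_{\overline\Gamma_C}\frac{1-2\sigma}{2-2\sigma},\quad\gamma=\max_{\overline\Gamma_C}\frac1{\sqrt{1-\sigma}}\quad(d=3).$$

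The next proof treats the tractions as measures and isolates the singular part of the boundary kernel. For the plane, this point of view is found in [4]. Here it is applied only to $\mathbb C_0$.

**Lemma 4.1.** *If $\beta\bar f<1$, then $\vartheta\le\arctan\big(\gamma\bar f/(1-\beta\bar f)\big)$.*

**Proof.** Let $e_n,e,p_n,q_n$ be as in Lemma 2.2. It suffices to prove
$$\|q_n\|^2\le\gamma^2\bar f^2\|p_n\|^2+o(1),\qquad |\langle p_n,q_n\rangle|\le\beta\bar f\|p_n\|^2+o(1).\tag{4.1}$$
Indeed, the component of $p_n+q_n$ along $p_n$ is then at least $(1-\beta\bar f)\|p_n\|-o(1)$. Its orthogonal component has norm at most $\|q_n\|$.

We identify $e\in H$ with the functional $v\mapsto\langle e,v|_{\Gamma_C}\rangle$. This embeds $H$ isometrically in the dual of $(V,a_0)$.

*Step 1: the reactions are measures.* By Lemma 2.1, $\phi\mapsto\langle e_n,-\phi\mathbf n\rangle$ is a positive functional on Lipschitz functions. It is therefore a positive measure $\pi_n$ on $\overline\Gamma_C$, of mass at most $C\|e_n\|$. For Lipschitz $v$, the inequalities $\Delta(e_n,\pm v)\ge0$ give $|\langle e_n,v_\tau\rangle|\le\int f|v_\tau|\,d\pi_n$. Hence
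$$\Pi^*e_n=-\mathbf n\,\pi_n,\qquad e_n-\Pi^*e_n=\tau_n\pi_n,\qquad |\tau_n|\le\bar f,\quad\tau_n\cdot\mathbf n=0.\tag{4.2}$$
The limit $e\in D$ has a representation of the same kind.

*Step 2: reduction to a half-space.* Fix a small $\varepsilon>0$. Cover $\overline\Gamma_C$ by finitely many balls $B_i$, centred at points $x_i\in\overline\Gamma_C$ and disjoint from $\Gamma_D$. Take them so small that, in $B_i$, we have $|\mathbb C_0-\mathbb C_0(x_i)|\le\varepsilon$ and the boundary is a graph of slope at most $\varepsilon$ over its tangent plane at $x_i$. Choose $0\le\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i^2=1$ near $\overline\Gamma_C$. The constants in $O(\varepsilon)$ below are independent of $i$, $n$ and the covering.

Let $\xi_n$ be $p_n$, $q_n$ or $p_n+q_n$, and let $u_n\in V$ be its Riesz representative. Then $u_n\rightharpoonup0$. For smooth $\chi$, Rellich's theorem shows that the functionals
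$$v\mapsto a_0(\chi u_n,v)-a_0(u_n,\chi v)$$
tend to zero in $V^*$. Thus $\chi u_n$ represents $\chi\xi_n$ up to $o(1)$. It follows that
$$\|\xi_n\|^2=\sum_i\xi_n(\chi_i^2u_n)=\sum_i\|\chi_i\xi_n\|^2+o(1),\tag{4.3}$$
and that
$$\|\chi_i\xi_n\|^2=\sup\{2\xi_n(\chi_iv)-a_0(v,v):\operatorname{supp}v\subset B_i\}+o(1).$$

Flatten the boundary in $B_i$ by a shear along $\mathbf n(x_i)$, leaving the components of vector fields unchanged. By Korn's inequality in a half-space, $a_0(v,v)$ equals $1+O(\varepsilon)$ times the energy of the flattened field for the constant tensor $\mathbb C_0(x_i)$.

The half-space displacement generated by the flattened load $\chi_i\xi_n$ tends weakly to zero in $H^1_{\rm loc}$. Multiply it by a cutoff equal to one near the support of the load. By the commutator argument above, the resulting field attains the half-space supremum up to $o(1)$. Therefore
$$\|\chi_i\xi_n\|^2=(1+O(\varepsilon))\,Q_i(\chi_i\xi_n,\chi_i\xi_n)+o(1),\tag{4.4}$$
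where
$$Q_i(\eta,\eta')=\iint d\eta(x)\cdot G_i(x'-y')\,d\eta'(y).$$
Here $x'$ is the projection on the tangent plane, and $G_i$ is the surface Green matrix of the half-space.

The integrals converge absolutely. Indeed, a compactly supported positive measure in $H^{-1/2}(\mathbb R^{d-1})$ has finite logarithmic energy for $d=2$ and finite Riesz energy for $d=3$ [16]. By (4.2), all measures involved are dominated by such measures.

The matrices $G_i$ are given by the formulas of Flamant, Boussinesq and Cerruti [14], with $\mu,\sigma$ evaluated at $x_i$. For $d=2$,
$$G_i(z)=k(z)\,\mathrm{Id}+O(1),\qquad k(z)=\frac{1-\sigma}{\pi\mu}\log\frac1{|z|}.$$
For $d=3$, the normal entry is $k(z)=(1-\sigma)/(2\pi\mu|z|)$. The mixed blocks have norm $(1-2\sigma)/(4\pi\mu|z|)\le\beta k(z)$. The tangential block is
$$\frac1{2\pi\mu|z|}\Big((1-\sigma)\mathrm{Id}+\sigma\frac{z\otimes z}{|z|^2}\Big),$$
whose norm is at most $\gamma^2k(z)$.

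*Step 3: only the diagonal contributes.* Let $0\le\zeta_\delta\le1$ be smooth, even, equal to one near the origin and supported in $|z|<\delta$. Define $Q_i^\delta$ by replacing $G_i$ with $\zeta_\delta G_i$. The form $Q_i-Q_i^\delta$ has a smooth kernel, so it is compact on elements of $H^{-1/2}$ with a fixed compact support. Hence, if $\eta_n\rightharpoonup\eta$ and $\eta_n'\rightharpoonup\eta'$,
$$Q_i(\eta_n-\eta,\eta_n'-\eta')=Q_i^\delta(\eta_n,\eta_n')-Q_i^\delta(\eta,\eta')+o(1).\tag{4.5}$$

We apply this to the measures $\eta_n^N=-\chi_i\mathbf n\pi_n$ and $\eta_n^T=\chi_i\tau_n\pi_n$. By absolute convergence, the terms $Q_i^\delta(\eta,\eta')$ tend to zero with $\delta$. Put
$$J_n=\iint(\zeta_\delta k)(x'-y')\,\chi_i(x)\chi_i(y)\,d\pi_n(x)\,d\pi_n(y).$$
For small $\delta$, the kernel bounds, (4.2) and $\mathbf n=\mathbf n(x_i)+O(\varepsilon)$ give
$$\begin{aligned}
Q_i^\delta(\eta_n^N,\eta_n^N)&=(1+O(\varepsilon))J_n,\\
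Q_i^\delta(\eta_n^T,\eta_n^T)&\le(\gamma^2\bar f^2+O(\varepsilon))J_n,\\
|Q_i^\delta(\eta_n^N,\eta_n^T)|&\le(\beta\bar f+O(\varepsilon))J_n.
\end{aligned}$$
For $d=2$ we used that the bounded part of $G_i$ is at most $\varepsilon k$ on $|z|<\delta$.

Eliminate $J_n$, apply (4.5), and let $n\to\infty$ and then $\delta\to0$. We obtain
$$\begin{aligned}
Q_i(\chi_iq_n,\chi_iq_n)&\le(\gamma^2\bar f^2+O(\varepsilon))\,Q_i(\chi_ip_n,\chi_ip_n)+o(1),\\
|Q_i(\chi_ip_n,\chi_iq_n)|&\le(\beta\bar f+O(\varepsilon))\,Q_i(\chi_ip_n,\chi_ip_n)+o(1).
\end{aligned}$$
Sum over $i$ and use (4.3), (4.4) and polarization. This gives (4.1) with an additional error $O(\varepsilon)(\|p_n\|^2+\|q_n\|^2)$. Since $\varepsilon$ is arbitrary, (4.1) follows. $\square$

**Theorem 4.1.** *Let $\mathbb C$ be any measurable elasticity tensor satisfying (2.3), and suppose that*
$$\bar f\Big(\beta+\gamma\,\frac{\kappa-1}{2\sqrt\kappa}\Big)<1.\tag{4.6}$$
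*Then, for every $F\in V^*$ and $g\in H^1(\Omega)$, the Signorini problem with Coulomb friction (2.4) has a weak solution. The solutions form a compact subset of $V$.*

**Proof.** Lemma 4.1, Remark 2.1 and (4.6) give $\vartheta<\pi/2$ and $\tan\vartheta\tan\varphi<1$. Thus (3.1) holds, and Theorem 3.3 applies. The displacement $u$ depends continuously on $x$. $\square$

We recall the following facts about H-convergence [1, Chapter 1]. Every sequence of tensors satisfying (2.3) has an H-convergent subsequence, and its limit satisfies (2.3). If $\mathbb C_n$ H-converges to $\mathbb C$, $v_n\rightharpoonup v$ in $H^1(\Omega)^d$, and $\operatorname{div}(\mathbb C_n\nabla^sv_n)$ converges strongly in $H^{-1}$, then
$$\mathbb C_n\nabla^sv_n\rightharpoonup\mathbb C\nabla^sv\quad\text{in }L^2.\tag{4.7}$$

**Theorem 4.2.** *Assume (4.6). Let $\mathbb C_n$ satisfy (2.3) and H-converge to $\mathbb C$. Let $F_n\to F$ in $V^*$ and $g_n\to g$ in $H^1(\Omega)$, and let $u_n$ solve (2.4) for these data. Then a subsequence converges weakly in $V$ to a solution for $(\mathbb C,F,g)$ with the same friction coefficient. Along this subsequence, the traces on $\Gamma_C$ and the contact tractions converge in norm.*

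**Proof.** Let $a_n$ be the energy forms, and let $A_n,A:V\to V^*$ be the operators of $a_n,a$. Fix $G\in V^*$, and put $v=A^{-1}G$ and $w_n=A_n^{-1}G$. Let $v_n\in v+H_0^1(\Omega)^d$ satisfy $a_n(v_n,\cdot)=G$ on $H_0^1(\Omega)^d$.

By (4.7) and uniqueness for the limit problems, $v_n\rightharpoonup v$ and $w_n\rightharpoonup v$. Moreover,
$$a_n(v_n,v_n)=G(v_n-v)+a_n(v_n,v)\to a(v,v).$$
The quantities $a_n(w_n,w_n)=G(w_n)$ and $a_n(w_n,v_n)=G(v_n)$ have the same limit. Hence $w_n-v_n\to0$ in $V$, and the traces of $w_n$ converge in norm to that of $v$.

Let $T_n,T$ be the corresponding mappings on $H$. Since
$$T_n^{-1}e=\big(A_n^{-1}(F_n+e)\big)\big|_{\Gamma_C}-g_n\mathbf n,$$
we get $T_n^{-1}e\to T^{-1}e$ for every $e\in H$. Therefore
$$\|T_nx-Tx\|\le\kappa\|x-T_n^{-1}Tx\|\to0\qquad\forall x\in H.$$

Apply Theorem 3.3 with $\Lambda=\{0\}\cup\{1/n:n\ge1\}$. Along a subsequence, the boundary values $x_n=u_n|_{\Gamma_C}-g_n\mathbf n$ converge in norm to a solution $x$ of the limit problem, and $e_n=T_nx_n\to e=Tx$. Finally, $u_n=A_n^{-1}(F_n+e_n)\rightharpoonup A^{-1}(F+e)$. $\square$

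**Theorem 4.3.** *Let $\mathbb C$ be any measurable elasticity tensor satisfying (2.3), and assume that*
$$c_0\|f\|_{W^{1,\infty}}<\frac{2\sqrt\kappa}{\kappa+1}.$$
*Then the equilibria form a nonempty compact subset of $V$, which is Lipschitz in $(F,g)$ for the Hausdorff metric. If $(F(t),g(t))$ is Lipschitz on $[0,1]$, every initial equilibrium is the starting point of a Lipschitz quasistatic evolution. This is a weak solution of (2.4) with $\dot u_\tau$ in place of $u_\tau$.*

**Proof.** The hypothesis says that $\nu<\cos\varphi$. Both $Tx$ and $u$ are bounded linear functions of $(x,F,g)$, so (3.4) holds with $\lambda=(F,g)$. Apply Theorems 3.4 and 3.5. The identity $\Delta(e,\dot x)=0$ is the weak form of $t_\tau\cdot\dot u_\tau=ft_n|\dot u_\tau|$. $\square$

**Remark 4.1.** Every elasticity tensor satisfies (2.3) for some constant isotropic $\mathbb C_0$ and some $\kappa$. Thus the theorems apply to every such material when friction is small enough. Only the contrast near $\overline\Gamma_C$ matters in Theorem 4.1, because one may take $\mathbb C_0=\mathbb C$ elsewhere.

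In the plane, all coefficients $f\le1$ are covered when $\kappa<3+2\sqrt2$. For $\kappa=1$ there is no restriction on their size, in agreement with the isotropic result of [4]. In space, with Poisson ratio $0.3$ and $\kappa=2$, condition (4.6) allows $\bar f\le1.41$.

**Remark 4.2.** Theorem 3.6 proves sharpness for the abstract problem, and does not decide the case of equality. We do not know whether (4.6) is optimal among elastic bodies. No uniqueness is asserted, and the Lipschitz estimates concern the equilibrium set $E(\lambda)$ rather than its subset $S(\lambda)$.
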